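\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corol}[theorem]{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{\sc Definition}
\newtheorem{examp}[theorem]{\sc Example}
\newtheorem{remk}[theorem]{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\Es}{\tilde{E_0^s}}

\begin{document}
\title{On Potential Reduction with a Dynamic Parameter and Row Sufficient Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article, we ask which linear complementarity problems are solved by the interior point algorithm that Jana, Das and Sinha proposed for their subclass $\Es$ of the semimonotone star matrices. The algorithm chooses a new potential parameter at every iteration. We prove that, for step radii below an explicit multiple of $n^{-1/2}$, it solves all strictly feasible problems with a given $\Es$-matrix if and only if the matrix is row sufficient. The same holds throughout Eaves' class $L$. We show that the order $n^{-1/2}$ is sharp: with longer steps the algorithm can fail for a triangular $P$-matrix. For positive semidefinite matrices every radius below $2/3$ works. No nondegeneracy is assumed. We obtain corresponding results for the first-order affine scaling method in quadratic programming.\\

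\noindent{\bf Keywords:} Linear complementarity problem, potential reduction, affine scaling, row sufficient matrix, semimonotone star matrix, principal pivot transform.\\

\noindent{\bf AMS subject classifications:} 90C33, 90C51, 90C20.
\end{abstract}

\section{Introduction}
Row sufficient matrices were introduced by Cottle, Pang and Venkateswaran \cite{cpv}. Pang \cite{pang} gave a descent algorithm for this class, which reduces the potential function of Todd and Ye \cite{toddye} with a fixed parameter $\kappa$. Jana, Das and Sinha \cite{jds} introduced the semimonotone star matrices, together with a subclass $\Es$ that lies in the class $L$ of Eaves \cite{eaves}. To treat $\Es$ they modified Pang's algorithm. In each iteration they take $\kappa$ so large that the gradient of the potential is a positive vector, and a descent direction then exists for every semimonotone matrix. They also stated that the algorithm converges to a solution for every $\Es$-matrix. Their argument treats the potential as one fixed function, and the statement is false (Example \ref{ex}). This raises a question that does not seem to have been considered: for which matrices does the dynamic rule work?

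The answer is not evident even for positive semidefinite matrices. Interior point theory for sufficient matrices (see \cite{nagy} for recent work) relies on controlling the centrality of the iterates, and this control is lost when $\kappa$ is unbounded. As $\kappa\to\infty$ the search direction becomes that of the first-order version of Dikin's affine scaling method \cite{dikin}, applied to a quadratic program which may be degenerate and nonconvex. The optimality results for that method by Gonzaga and Carlos \cite{gc} and by Tseng, Bomze and Schachinger \cite{tbs} assume nondegeneracy. Degenerate linear programs were treated by Tseng and Luo \cite{tl} and by Tsuchiya and Muramatsu \cite{tm}, and Mascarenhas \cite{masc} showed that very long steps can fail. For degenerate convex problems, Monteiro and Tsuchiya \cite{mt} analysed the second-order method, and Qian, Liao and Sun \cite{qls} designed a special step size rule. Tseng \cite{tseng} studied the second-order method for nonconvex quadratic programs. We know of no result that covers the present algorithm.

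For $A\in R^{n\times n}$ and $q\in R^n$, the {\it linear complementarity problem} LCP$(q,A)$ asks for $z,w\in R^n$ with
\begin{equation}\label{fea}
w=q+Az,\quad z\ge0,\quad w\ge 0,
\end{equation}
\begin{equation}
z^Tw=0.
\end{equation}
Let $\beta\in(0,1)$ be the step radius of the algorithm and $\sigma\in(0,\frac12)$ its line search constant. We call the algorithm {\it reliable} for $A$ if it drives $z^Tw$ to zero for every $q$, every strictly feasible starting point and every admissible choice of the parameters (Definition \ref{rel}). We prove the following.
\begin{itemize}
\item[(i)] If $\beta<\sigma/(\sigma+\sqrt{2n})$, the algorithm is reliable for every row sufficient matrix. If $\beta<2/3$, it is reliable for every positive semidefinite matrix.
\item[(ii)] For any $\beta$, a semimonotone matrix for which it is reliable is a $P_0$-matrix, and an $L$-matrix for which it is reliable is row sufficient.
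\item[(iii)] If $\beta\ge\sqrt{128/n}$, it is not reliable for some triangular $P$-matrix of order $n$.
\end{itemize}

The article is arranged as follows. Section 2 contains the notation, the algorithm and the known results that we use. In Section 3 we prove a convergence theorem for scaled gradient steps on an arbitrary quadratic program. Sections 4, 5 and 6 establish (i), (ii) and (iii) respectively. Section 7 gives two small examples.

\section{Preliminaries}
We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $\|\cdot\|$ for the Euclidean norm. For a vector $x$ we put $X=\mathrm{diag}(x)$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

For LCP$(q,A)$ we put $x=(z,w)\in R^{2n}$ and $f(x)=z^Tw$, so that $\nabla f(x)=(w,z)$. Let $F$ be the set of all $x$ satisfying (\ref{fea}), and let
$$V=\{(z,Az):z\in R^n\},\qquad V^\perp=\{(-A^T\pi,\pi):\pi\in R^n\}.$$
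A point $x\in F$ is a {\it KKT point} if some $s\in\nabla f(x)+V^\perp$ satisfies $s\ge0$ and $Xs=0$. The matrix $A$ is called

\medskip
\noindent $-$ {\it semimonotone} ($E_0$) if each $0\ne z\ge0$ has an index $i$ with $z_i>0$ and $(Az)_i\ge0$;\\
$-$ a {\it $P$-matrix} ({\it $P_0$-matrix}) if its principal minors are positive (nonnegative);\\
$-$ {\it row sufficient} if, for $\xi\in V^\perp$, the inequalities $\xi_i\xi_{n+i}\ge0$ $(1\le i\le n)$ force all these products to vanish;\\
$-$ an {\it $L$-matrix} if $A\in E_0$ and for each nonzero solution $z$ of LCP$(0,A)$ there are diagonal matrices $D_1,D_2\ge0$ with $D_2z\ne0$ and $(D_1A+A^TD_2)z=0$;\\
$-$ an {\it $\Es$-matrix} if $A\in E_0$ and each solution $z$ of LCP$(0,A)$ satisfies $A^Tz\le0$, with $(A^Tz)_i=0$ whenever $(Az)_i=0$.

\medskip
Taking $D_2=I$ gives $\Es\subseteq L$ \cite{jds}. If $A_{\al\al}$ is nonsingular, exchanging $z_i$ and $w_i$ for $i\in\al$ turns $V$ into the subspace belonging to another matrix, the {\it principal pivot transform} (PPT) of $A$ on $\al$. The same exchange acts on $V^\perp$.

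The following facts are standard \cite{cps}. Positive semidefinite matrices and $P$-matrices are row sufficient, row sufficient matrices are in $P_0$, and $P_0\subseteq E_0$. Every PPT of a $P_0$-matrix is in $P_0$. If $A\in P_0$ and $\pi\neq0$, some $i$ has $\pi_i\ne0$ and $\pi_i(A^T\pi)_i\ge0$. If $A\in E_0$, then $V$ contains a nonzero nonnegative vector.

\begin{theorem}[\cite{cpv}]\label{cpv}
If $A$ is row sufficient, then $f=0$ at every KKT point.
\end{theorem}

In the next two results $V$ is any subspace of $R^m$.

\begin{theorem}[\cite{tucker}]\label{tucker}
There are nonnegative $d\in V$ and $\xi\in V^\perp$ with $d+\xi>0$.
\end{theorem}

\begin{theorem}[\cite{stewart,todd}]\label{proj}
For $x>0$ let $\Pi_xb$ be the vector $s\in b+V^\perp$ that minimizes $\|Xs\|$, or equivalently the one with $X^2s\in V$. Then $\sup_{x>0}\|\Pi_x\|<\infty$.
\end{theorem}

\begin{theorem}[Curve selection \cite{bcr}]\label{curve}
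If $p$ is in the closure of a semialgebraic set $Y$, there is a real analytic curve $p(t)$ with $p(0)=p$ and $p(t)\in Y$ for small $t>0$.
\end{theorem}

\begin{theorem}[\cite{cf}]\label{amgm}
If $a_1,\dots,a_p\ge a_0>0$ have arithmetic mean $\bar a$, then
$$0\le\bar a-(a_1\cdots a_p)^{1/p}\le\frac1{2pa_0}\sum_{j=1}^p(a_j-\bar a)^2.$$
\end{theorem}

We now state the algorithm of \cite[Section 6]{jds}, without its stopping test. The potential function is
$$\psi_\kappa(x)=\kappa\log f(x)-\sum_{j=1}^{2n}\log x_j.$$

\noindent{\bf Algorithm.} Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and a positive $x^0\in F$. For $k=0,1,\dots$ do the following.
\begin{description}
\item[Step 1:] Choose $\kappa_k>f(x^k)/\min_i z_i^kw_i^k$.
\item[Step 2:] Let $d^k$ minimize $\nabla\psi_{\kappa_k}(x^k)^Td$ subject to $d\in V$ and $\|X_k^{-1}d\|\le1$.
\item[Step 3:] Let $\tau_k$ be the largest $\tau\in\{\beta,\beta/2,\beta/4,\dots\}$ with
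$$\psi_{\kappa_k}(x^k+\tau d^k)-\psi_{\kappa_k}(x^k)\le\sigma\tau\nabla\psi_{\kappa_k}(x^k)^Td^k.$$
\item[Step 4:] Put $x^{k+1}=x^k+\tau_kd^k$.
\end{description}

Step 1 forces $\kappa_k>n$. Our only addition is to ask that this hold uniformly.

\begin{defn}\label{rel}
Parameters chosen as in Step 1 are {\it admissible} if $\inf_k\kappa_k>n$. For given $\beta$ and $\sigma$, the algorithm is {\it reliable} for $A\in E_0$ if $f(x^k)\to0$ for every $q$, every positive $x^0\in F$ and all admissible parameters.
\end{defn}

For instance, $\kappa_k=1+f(x^k)/\min_iz_i^kw_i^k$ is admissible. The parameters need not be monotone or bounded. A PPT only renames the entries of $x$, so it carries runs of the algorithm to runs of the algorithm.

\section{Some properties of scaled gradient steps}
In this section $V$ is any subspace of $R^m$, $x^0>0$, $F=\{x\in x^0+V:x\ge0\}$, and $f$ is any polynomial of degree at most two. KKT points are defined as before. We write $f_k=f(x^k)$ and $y^k_j=1/x^k_j$. Given $\mu_k\ge0$ and $0<\tau_k\le\beta<1$, put
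\begin{equation}\label{s}
b^k=\nabla f(x^k)-\mu_ky^k,\qquad s^k=\Pi_{x^k}b^k,\qquad g^k=X_ks^k.
\end{equation}
We assume $g^k\neq0$ and consider the iteration
\begin{equation}\label{step}
x^{k+1}_j=x^k_j(1-v^k_j),\qquad v^k=h_kg^k,\qquad h_k=\tau_k/\|g^k\|.
\end{equation}
The iterates are positive and lie in $F$. Their reciprocals satisfy
\begin{equation}\label{rec}
y^{k+1}_j-y^k_j=\frac{h_ks^k_j}{1-v^k_j}=h_ks^k_j+\frac{(v^k_j)^2}{1-v^k_j}\,y^k_j,
\end{equation}
\begin{equation}\label{log}
|\log y^{k+1}_j-\log y^k_j|\le\tau_k/(1-\beta).
\end{equation}
The use of reciprocals is modelled on the ergodic argument of Tseng and Luo \cite{tl}. We also need an inequality of \L ojasiewicz type. Estimates of this kind with data-dependent constants underlie \cite{tseng,tbs}; here the value of the constant matters.

\begin{lemma}\label{loj}
Let $(x^k,\tilde s^k)$ be a bounded sequence with $x^k\in F$, $\tilde s^k\in\nabla f(x^k)+V^\perp$, $X_k\tilde s^k\to0$ and $f_k\to f^*$. Then for each $\gamma>1$ we have $f_k-f^*\le\gamma\|X_k\tilde s^k\|_1$ for all large $k$.
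\end{lemma}
\begin{proof}
Suppose not. Then the semialgebraic set
$$\{(x,s):x\in F,\ s\in\nabla f(x)+V^\perp,\ f(x)-f^*>\gamma\|Xs\|_1\}$$
has in its closure a point $(\bar x,\bar s)$ with $\bar X\bar s=0$ and $f(\bar x)=f^*$. Take a curve $(x(t),s(t))$ as in Theorem \ref{curve}. Since $x'(t)\in V$,
$$f(x(t))-f^*=\sum_j\int_0^ts_jx_j'.$$
The $j$th integral is zero if $x_j$ or $s_j$ vanishes identically. Otherwise let $a$ and $b$ be their orders at $t=0$. Then $a+b\ge1$, and the integral equals $(\frac a{a+b}+o(1))x_j(t)s_j(t)$. Hence $f(x(t))-f^*\le\gamma\|X(t)s(t)\|_1$ for small $t$, a contradiction.
\end{proof}

\begin{theorem}\label{qp}
Let $x^k$ be a bounded sequence satisfying (\ref{s}) and (\ref{step}). Suppose that $g^k\to0$, that $\mu_k=o(\|g^k\|)$, that $\mu_ky^k$ is bounded, and that
\begin{equation}\label{dec}
f_k-f_{k+1}\ge(\sigma-o(1))\,\tau_k\|g^k\|
\end{equation}
for some $\sigma>0$. Assume one of the following:
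\begin{description}
\item[(a)] $\beta<\sigma/(\sigma+\sqrt m)$;
\item[(b)] $f$ is convex on $F$ and $\beta<2/3$.
\end{description}
Then $f^*=\lim f_k$ is the value of $f$ at a KKT point.
\end{theorem}
\begin{proof}
Suppose that no KKT point has value $f^*$. Throughout, $k$ is large. Put $\Delta_k=f_k-f^*$, which is positive and decreasing by (\ref{dec}), and put $\tilde s^k=s^k+\mu_ky^k$. By Theorem \ref{proj}, $s^k$ and $\tilde s^k$ are bounded. Moreover $\tilde s^k\in\nabla f(x^k)+V^\perp$ and $X_k\tilde s^k=g^k+\mu_ke\to0$. Lemma \ref{loj} gives
\begin{equation}\label{gap}
\Delta_k\le(\sqrt m+o(1))\|g^k\|.
\end{equation}
Fix $0<a<\sigma/\sqrt m$. In case (a) we can and do take $a>\beta/(1-\beta)$. By (\ref{dec}) and (\ref{gap}),
\begin{equation}\label{geo}
\Delta_{k+1}\le\exp(-a\tau_k)\,\Delta_k.
\end{equation}

\noindent{\it Part 1: the size of $y^k$.} We show that
\begin{equation}\label{two}
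c\le\Delta_k\|y^k\|\le C.
\end{equation}
By (\ref{rec}), $\|y^{k+1}-y^k\|\le Ch_k$. By (\ref{dec}) and (\ref{gap}),
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\sigma h_k\|g^k\|^2}{2\Delta_k^2}\ge ch_k.$$
Summing both inequalities gives the upper bound.

If $s^k\to0$ along a subsequence, a corresponding limit of $\tilde s^k$ is nonnegative and yields a KKT point of value $f^*$. Therefore $\|g^k\|\|y^k\|\ge\|s^k\|\ge c$. In particular $\|y^k\|\to\infty$, and so $\sum\tau_k=\infty$ by (\ref{log}). Let $l$ be the first index with $\tau_k+\dots+\tau_{l-1}\ge1$. For $k\le i<l$, (\ref{log}) gives $\|y^i\|\le C\|y^k\|$, and hence $\|g^i\|\ge c/\|y^k\|$. Summing (\ref{dec}) over these $i$ gives the lower bound.

\medskip
\noindent{\it Part 2: a common descent direction.} Among the accumulation points $(\bar x,\bar u)$ of $(x^k,\Delta_ky^k)$, choose one for which the support $J$ of $\bar u$ has least cardinality. Let it be the limit along the indices $k_\nu$, and put $N=\{j:\bar x_j=0\}$. Then $\emptyset\ne J\subseteq N$.

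Fix a closed ball containing all the iterates. Let $S$ be the set of points $x\in F$ in this ball such that $x_N=0$ and $\nabla f(x)$ is orthogonal to $\{d\in V:d_N=0\}$. This set is compact and convex. Since $X_k\tilde s^k\to0$, it contains every accumulation point of $x^k$ whose set of zero entries is $N$. For $x\in S$ we have
$$f(x)-f(\bar x)=\tfrac12(\nabla f(x)+\nabla f(\bar x))^T(x-\bar x)=0,$$
so $S$ contains no KKT point. Thus the compact convex set $\nabla f(S)$ is disjoint from the polyhedral cone $V^\perp+\{s\ge0:s_j=0\text{ for }j\notin N\}$. Separation gives $d\in V$ with $d_N\ge0$ and $d^T\nabla f<0$ on $S$. After adding a small positive multiple of $x^0-\bar x$ we may assume $d_N>0$.

For $T>0$ let $l_\nu$ be the first index with $\tau_{k_\nu}+\dots+\tau_{l_\nu-1}\ge T$. We call $\{k_\nu,\dots,l_\nu\}$ the $\nu$th {\it window}. From now on $k$ lies in this window, and limits are taken as $\nu\to\infty$ with $T$ fixed, uniformly in $k$. The constants $c,C$ will not depend on $T$, although the first $\nu$ for which an estimate holds may.

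By (\ref{log}), each entry of $x^k$ changes within a window by a factor bounded in terms of $T$. Hence all accumulation points of the iterates in the windows have zero set $N$ and lie in $S$, and $\tilde s^k_j\to0$ for $j\notin N$. It follows that
\begin{equation}\label{neg}
\sum_{j\in N}d_js^k_j\le\sum_{j\in N}d_j\tilde s^k_j=d^T\nabla f(x^k)+o(1)\le-c.
\end{equation}

\noindent{\it Part 3: case (a).} Put $\Theta_k=\sum_{j\in N}d_jy^k_j$. Since $\Delta_ky^k_j\to0$ for $j\notin N$, (\ref{two}) gives $c\le\Delta_k\Theta_k\le C$. By (\ref{rec}) and (\ref{neg}),
$$\Theta_{k+1}\le\Big(1+\frac{\beta}{1-\beta}\,\tau_k\Big)\Theta_k.$$
Together with (\ref{geo}), this shows that $\Delta_k\Theta_k$ is multiplied over a window by at most $\exp(-(a-\frac\beta{1-\beta})T)$. For large $T$ this is a contradiction.

\medskip
\noindent{\it Part 4: case (b).} In the windows $\Delta_ky^k_j\to0$ for $j\notin J$, because $\Delta_k$ decreases and (\ref{log}) holds. The accumulation points of the whole sequence $\Delta_ky^k$ that vanish outside $J$ form a compact set, and by the choice of $J$ each of them is positive on $J$. Therefore
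$$c\Delta_k\le x^k_j\le C\Delta_k\qquad(j\in J).$$
Put $t_k=h_k\Delta_k$, $p=|J|$ and $\Gamma_k=(\prod_{j\in J}y^k_j)^{1/p}$. Then $t_k\le C\tau_k$ by (\ref{gap}), $|v^k_j|\le Ct_k$ for $j\in J$, and $c\le\Delta_k\Gamma_k\le C$. Using (\ref{geo}) we get
\begin{equation}\label{Gam}
|\log(\Gamma_{k+1}/\Gamma_k)|\le Ct_k,\qquad\log(\Gamma_{l_\nu}/\Gamma_{k_\nu})\ge aT-C.
\end{equation}

Choose positive numbers $\eta_\nu\to0$ that bound $\mu_k/\|g^k\|$ and $\Delta_ky^k_j$ $(j\notin J)$ on the $\nu$th window. Call step $k$ {\it regular} if $\|g^k\|\le\Delta_k/\sqrt{\eta_\nu}$. The other steps have $t_k\le\sqrt{\eta_\nu}\,\tau_k$, so the sum of their $t_k$ is $o(1)$. By (\ref{Gam}), regular steps exist once $T$ and $\nu$ are large. Along them $\mu_ky^k\to0$, and $s^k_j=g^k_jy^k_j\to0$ for $j\notin J$.

The Hessian of $f$ is positive semidefinite on $V$, and its quadratic form vanishes at $x-\bar x$ for $x\in S$. Hence $\nabla f(S)\subseteq\nabla f(\bar x)+V^\perp$. Thus all accumulation points of $s^k$ along regular steps belong to
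$$\Lambda=\{\lambda\in\nabla f(\bar x)+V^\perp:\lambda_j=0\text{ for }j\notin J\}.$$
In particular $\Lambda\ne\emptyset$. Put $\ell_k=\nabla f(\bar x)^T(x^k-\bar x)$, which equals $\lambda^Tx^k$ for every $\lambda\in\Lambda$, and put $\Phi_k=\ell_k\Gamma_k$. This is a multiplicative form of the local potential function of \cite{tm}. Using one fixed $\lambda\in\Lambda$ we see that $|\Phi_k|\le C$ and $|\Phi_{k+1}-\Phi_k|\le Ct_k$.

Consider a regular step. Let $\bar v$ be the mean of the $v^k_j$ over $J$, and put $W=\sum_{j\in J}(v^k_j-\bar v)^2$. Taking the $\lambda\in\Lambda$ nearest to $s^k$ gives
$$\ell_k=\frac{p\bar v}{h_k}+o(\Delta_k),\qquad\ell_{k+1}-\ell_k=-\frac{p\bar v^2+W}{h_k}+o(\Delta_kt_k).$$
The ratio $G=\Gamma_k/\Gamma_{k+1}$ is the geometric mean of the numbers $1-v^k_j\ge1-\beta$, $j\in J$. Theorem \ref{amgm} and $\bar v\le\beta$ now give
\begin{align*}
\Phi_{k+1}-\Phi_k&=\Gamma_{k+1}\big(\ell_{k+1}-\ell_k+(1-G)\ell_k\big)\\
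&=\frac{\Gamma_{k+1}}{h_k}\big(p\bar v(1-\bar v-G)-W\big)+o(t_k)\\
&\le-\frac{\Gamma_{k+1}}{h_k}\Big(1-\frac\beta{2(1-\beta)}\Big)W+o(t_k)\ \le\ -\frac{cW}{t_k}+o(t_k),
\end{align*}
where the last inequality uses $\beta<2/3$.

By (\ref{neg}), $v^k_j\le-ct_k$ for some $j\in J$. If another $v^k_j$ with $j\in J$ is positive, then $W\ge ct_k^2$. If none is, then $\Gamma_{k+1}\le\Gamma_k$. So there is a constant $c_1>0$, independent of $T$, such that $\Phi_k+c_1\log\Gamma_k$ increases by at most $o(t_k)$ in each regular step. In the other steps it increases by at most $Ct_k$. Its increase over a window is therefore at most $o(1)$. Since $|\Phi_k|\le C$, this contradicts (\ref{Gam}) for large $T$.
\end{proof}

By the {\it first-order affine scaling method} we mean (\ref{step}) with $\mu_k=0$, where $\tau_k$ is the largest of $\beta,\beta/2,\dots$ for which $f_k-f_{k+1}\ge\sigma\tau_k\|g^k\|$, and $0<\sigma<\frac12$. It stops at a KKT point if $g^k=0$.

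\begin{corol}\label{as}
Suppose that this method generates an infinite bounded sequence. Under (a), $f_k$ tends to the value of $f$ at a KKT point. Under (b), $f_k$ tends to $\min_Ff$.
\end{corol}
\begin{proof}
The second derivative of $f$ in the direction $X_kg^k/\|g^k\|$ is bounded, so $\tau_k\ge c\min(1,\|g^k\|)$. Since $\sum\tau_k\|g^k\|<\infty$, we get $g^k\to0$, and Theorem \ref{qp} applies.
\end{proof}

\section{Convergence of the algorithm under row sufficiency}
We return to LCP$(q,A)$, so that $m=2n$. Put $\mu_k=f_k/\kappa_k$. Then $\mu_k\nabla\psi_{\kappa_k}(x^k)$ is the vector $b^k$ of (\ref{s}). For $j\in\{i,n+i\}$ its $j$th entry is $(z^k_iw^k_i-\mu_k)/x^k_j$, and Step 1 gives
\begin{equation}\label{pos}
0<b^k<\nabla f(x^k).
\end{equation}
If $A\in E_0$, take a nonzero $d\ge0$ in $V$. Then $d^Ts^k=d^Tb^k>0$, so $g^k\ne0$; this is the descent lemma of \cite{jds}. Step 2 yields $d^k=-X_kg^k/\|g^k\|$, and the algorithm has the form (\ref{step}).

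\begin{lemma}\label{basic}
Let $A\in E_0$. In every run of the algorithm the iterates are bounded, $h_kf_k\ge c$, and
\begin{equation}\label{arm}
f_k\log(f_k/f_{k+1})\ge\tau_k\Big(\sigma\|g^k\|-\frac{2n\mu_k}{1-\beta}\Big).
\end{equation}
\end{lemma}
\begin{proof}
For nonnegative $d\in V$, (\ref{rec}) and (\ref{pos}) give
\begin{equation}\label{mono}
d^Ty^{k+1}\ge d^Ty^k+h_kd^Tb^k\ge d^Ty^k.
\end{equation}
Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$ along a subsequence. Then $0\ne d\ge0$, $d\in V$ and $d^Ty^k\to0$ along it, contrary to (\ref{mono}). So the iterates are bounded.

Let $0\le\tau\le\beta$. The term of $f(x^k+\tau d^k)$ quadratic in $\tau$ is at most $\tau^2f_k/2$. We also have $f_k\log(f/f_k)\le f-f_k$, $\mu_k\le f_k$, and $-\log(1-t)\le t+t^2/(2(1-\beta))$ for $|t|\le\beta$. Hence
$$\mu_k\big(\psi_{\kappa_k}(x^k+\tau d^k)-\psi_{\kappa_k}(x^k)\big)\le-\tau\|g^k\|+\frac{\tau^2f_k}{1-\beta}.$$
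Thus $\tau_k\ge\min\{\beta,(1-\sigma)(1-\beta)\|g^k\|/(2f_k)\}$. Since $\|g^k\|\le\|X_kb^k\|\le\sqrt2f_k$, we obtain $h_kf_k\ge c$. Finally, (\ref{arm}) follows from Step 3 and (\ref{log}).
\end{proof}

\begin{theorem}\label{suff}
Suppose that $A$ is row sufficient and $\beta<\sigma/(\sigma+\sqrt{2n})$, or that $A$ is positive semidefinite and $\beta<2/3$. Then the algorithm is reliable for $A$. With admissible parameters the iterates are bounded and all their accumulation points solve LCP$(q,A)$.
\end{theorem}
\begin{proof}
We first show that $\mu_k\to0$. Take $d$ and $\xi$ from Theorem \ref{tucker}. Row sufficiency gives $\xi_i\xi_{n+i}=0$, so $d_i+d_{n+i}>0$ for every $i$. Since the iterates are bounded and the parameters are admissible,
$$d^Tb^k\ge c\sum_i(z^k_iw^k_i-\mu_k)=cf_k(1-n/\kappa_k)\ge c'f_k$$
with $c'>0$. By (\ref{mono}) and Lemma \ref{basic}, $d^Ty^k\to\infty$. Hence $\mu_k<\min_iz^k_iw^k_i\to0$.

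Next we claim that, for each $\delta>0$,
\begin{equation}\label{small}
\mu_k=o(\|g^k\|)\quad\text{along the indices with }f_k\ge\delta.
\end{equation}
Otherwise there is a subsequence with $f_k\ge\delta$ and $\|g^k\|\le C\mu_k$ along which $(x^k,b^k,s^k)\to(\bar x,\bar b,\bar s)$. Then $\bar X\bar s=0$, and $\zeta=\bar b-\bar s$ lies in $V^\perp$. Whenever $\bar x_j>0$ we have $\zeta_j=(\nabla f(\bar x))_j$. Therefore $\zeta_i\zeta_{n+i}=\bar z_i\bar w_i$ unless $\bar z_i=\bar w_i=0$, and at least one of these products is positive.

By row sufficiency some $i$ has $\zeta_i\zeta_{n+i}<0$. For this $i$ we must have $\bar z_i=\bar w_i=0$, so $\bar b_i=\bar b_{n+i}=0$ by (\ref{pos}), and $\bar s_i\bar s_{n+i}<0$. Along the subsequence,
$$\mu_k<z^k_iw^k_i=\frac{g^k_ig^k_{n+i}}{s^k_is^k_{n+i}}=O(\|g^k\|^2)=O(\mu_k^2).$$
This is impossible because $0<\mu_k\to0$. So (\ref{small}) holds.

By (\ref{arm}) and (\ref{small}), $f_{k+1}<f_k$ for all large $k$ with $f_k\ge\delta$. Also $f_{k+1}\le4f_k$ for every $k$. If $\liminf f_k=0$, it follows that $\limsup f_k\le4\delta$ for every $\delta$, and so $f_k\to0$.

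Suppose instead that $\liminf f_k>0$. Then $f_k$ eventually decreases to some $f^*>0$. Since $f_k-f_{k+1}\ge f_{k+1}\log(f_k/f_{k+1})$, (\ref{arm}) and (\ref{small}) give (\ref{dec}). Since $\tau_k\|g^k\|=h_k\|g^k\|^2\ge c\|g^k\|^2$, we get $g^k\to0$. By (\ref{pos}), $\mu_ky^k$ is bounded. If $A$ is positive semidefinite, then $f$ is convex on $F$. In both cases Theorem \ref{qp} gives a KKT point of value $f^*>0$, contrary to Theorem \ref{cpv}.
\end{proof}

\section{PPT based obstructions to convergence}
We first locate a small sign pattern in a PPT, in the spirit of the order two test of Cottle and Guu \cite{cg}.

\begin{lemma}\label{pattern}
Suppose that $A\in E_0\setminus P_0$, or that $A\in L$ is not row sufficient. Then, after a renumbering of the indices, some PPT $M=(m_{ij})$ of $A$ satisfies one of the following:
\begin{description}
\item[(I)] $m_{12}>0$, and either $m_{11}<0$ or $m_{11}=0\le m_{21}$;
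\item[(II)] $M\in P_0$, $m_{11}=m_{21}=0$, $m_{12}<0$ and $m_{31}<0$.
\end{description}
\end{lemma}
\begin{proof}
Let $A\in E_0\setminus P_0$. Take a minimal $\al$ with $\det A_{\al\al}<0$, and let $M$ be the PPT on $\al$. By Jacobi's identity all principal minors of $M_{\al\al}=A_{\al\al}^{-1}$ are nonpositive. If $M_{\al\al}\le0$, then $z_\al=-M_{\al\al}e\ge0$ satisfies $A_{\al\al}z_\al<0$, contrary to $A\in E_0$. So $M_{\al\al}$ has a positive entry, necessarily off the diagonal, say $m_{12}$. The inequalities $m_{11}\le0$ and $m_{11}m_{22}-m_{12}m_{21}\le0$ give (I).

Now let $A\in L\cap P_0$ fail to be row sufficient. Among all PPTs $M$ and all $\pi$ for which the products $\pi_i(M^T\pi)_i$ are nonpositive and not all zero, choose a pair for which the support $\al$ of $\pi$ is smallest. Since $M\in P_0$, some index in $\al$, say $1$, has $(M^T\pi)_1=0$. A pivot on a subset of $\al$ containing $1$ would keep the products and reduce the support. Hence $m_{11}=0$ and $m_{1j}m_{j1}=0$ for all $j\in\al$. If $m_{1j}=0$ for all $j\in\al$, replacing $\pi_1$ by zero would also keep the products and reduce the support. So we may assume
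$$m_{11}=m_{21}=0\ne m_{12}.$$
If $m_{12}>0$ we have (I). If $m_{12}<0$ and $Me_1$ has a negative entry, we have (II).

It remains to exclude $Me_1\ge0$. The definition of $L$ implies that, for every nonzero $d\ge0$ in $V$ with $f(d)=0$, some nonzero vector of $V^\perp$ has its support inside that of $\nabla f(d)$. Indeed, for $d=(z,Az)$ we can take $(D_1Az,D_2z)$. This property is unchanged by a PPT. Applied to $d=(e_1,Me_1)$, it says that the support of $M^Te_1$ lies in that of $Me_1$. This contradicts $m_{21}=0\ne m_{12}$.
\end{proof}

\begin{lemma}\label{vertex}
Let $M$ satisfy (I) or (II). For some $q$, LCP$(q,M)$ has a feasible point $\bar x$ with $f(\bar x)>0$ and the following properties. Exactly $n$ entries $u_1,\dots,u_n$ of $x$ vanish at $\bar x$, and they are affine coordinates on $\bar x+V$. The only complementary pair among them is $(u_1,u_2)$. In these coordinates
\begin{equation}\label{part}
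\partial_1f\ge u_2,\quad\partial_2f\ge u_1\qquad\text{for small }u\ge0\text{ with }u_3=\dots=u_n=0.
\end{equation}
\end{lemma}
\begin{proof}
We specify $\bar x$ and put $q=\bar w-M\bar z$. In both cases below $f=u_1u_2+z_2w_2$ when $u_3=\dots=u_n=0$. For (\ref{part}) it is therefore enough that $z_2w_2$ be nondecreasing in $u_1$ and $u_2$ near the origin of this plane.

\noindent Case (I): Take $u=(z_1,w_1,z_3,\dots,z_n)$. These are coordinates because $m_{12}\ne0$. Let $\bar w_2=t$, and let the other nonzero entries of $\bar x$ be $1$. On the plane,
$$z_2=1+(u_2-m_{11}u_1)/m_{12},\qquad w_2=t+m_{21}u_1+m_{22}(z_2-1).$$
The partial derivatives of $z_2w_2$ at the origin are $m_{21}-m_{11}(t+m_{22})/m_{12}$ and $(t+m_{22})/m_{12}$. For large $t$ the second is positive. So is the first, unless $m_{11}=m_{21}=0$, in which case $z_2w_2$ does not depend on $u_1$.

\noindent Case (II): Take $u=(z_3,w_3,w_1,z_4,\dots,z_n)$. These are coordinates, since the first row of $w=q+Mz$ determines $z_2$ and the third then determines $z_1$. Let all nonzero entries of $\bar x$ be $1$. On the plane,
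$$z_2=1-\frac{m_{13}}{m_{12}}u_1,\qquad w_2=1+\frac{m_{12}m_{23}-m_{13}m_{22}}{m_{12}}u_1.$$
The principal minors $-m_{13}m_{31}$ and $m_{31}(m_{12}m_{23}-m_{13}m_{22})$ are nonnegative. Hence both slopes are nonnegative.
\end{proof}

\begin{theorem}\label{nec}
Suppose that $A\in E_0\setminus P_0$, or that $A\in L$ is not row sufficient. Then the algorithm is not reliable for $A$, whatever $\beta$ and $\sigma$ are.
\end{theorem}
\begin{proof}
We pass to the PPT of Lemma \ref{pattern} and take $\bar x$ from Lemma \ref{vertex}. Add a number $K>0$ to the entries of $\bar x$ complementary to $u_3,\dots,u_n$, and change $q$ accordingly. This adds $K(u_3+\dots+u_n)$ to $f$ as a function of $u$. So there is $C_0\ge1$, independent of $K$, such that for small $u\ge0$
$$u_{3-i}-C_0\max_{j\ge3}u_j\le\partial_if\le C_0\quad(i=1,2),\qquad\partial_jf\ge K-C_0\quad(j\ge3).$$
The maximum is read as zero if $n=2$. Put $\gamma=1/(2C_0)$, and fix $K$ with $(K-C_0)(1-\beta)\gamma\ge4C_0$. For small $\delta>0$ let
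$$\Omega=\{u:0<u<\delta e,\ \ u_j\le\gamma\min(u_1,u_2)\text{ for }j\ge3\}.$$
Its points are strictly feasible and satisfy $f\ge f(\bar x)/2$. It is enough to show that a step from any $u\in\Omega$ stays in $\Omega$ when $\kappa$ is large enough.

Put $U=\mathrm{diag}(u)$ and $G_j=u_j\partial_jf$. On $\Omega$ we have $\partial_if\ge u_{3-i}/2$ for $i=1,2$. It follows that $G>0$ and that $\|G\|=O(\partial_jf)$ for every $j$.

In the coordinates $u$ the quadratic form $\|X^{-1}d\|^2$ has matrix $U^{-2}+E$, where $E$ is positive semidefinite and bounded near $u=0$. With $\mu=f/\kappa$, the step is therefore $u_j^+=u_j(1-v_j)$, where $|v_j|\le\beta$ and
$$v=h(I+UEU)^{-1}(G+O(\mu))$$
for some $h>0$. Consequently
$$v_j/h=G_j+O(u_j\|u\|\|G\|)+O(\mu)=(1+O(\delta))G_j+O(\mu).$$
Fix $\delta$ small. At each $u\in\Omega$, all sufficiently large $\kappa$ then give $G_j/2\le v_j/h\le2G_j$ for every $j$. In particular $u^+<u$.

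Let $i\le2<j$. If $u_j\le(1-\beta)\gamma u_i$, then $u_j^+\le u_j\le\gamma u_i^+$. Otherwise $G_j\ge4C_0u_i\ge4G_i$, so $v_j\ge v_i$ and $u_j^+/u_i^+\le u_j/u_i\le\gamma$. Hence $u^+\in\Omega$.
\end{proof}

Theorems \ref{suff} and \ref{nec} together give the characterization.

\begin{corol}\label{main}
Let $A\in R^{n\times n}$ be an $L$-matrix, for instance an $\Es$-matrix, and let $\beta<\sigma/(\sigma+\sqrt{2n})$. Then the algorithm is reliable for $A$ if and only if $A$ is row sufficient.
\end{corol}

\section{Failure of long steps for $P$-matrices}
With a constant parameter $\kappa>n$, no restriction on $\beta\in(0,1)$ is needed for row sufficient matrices \cite{pang,cps}. We show that the dynamic rule does need one, of the order found above. As in the example of Mascarenhas \cite{masc}, the iterates zigzag while approaching a face. Here the zigzag is driven by a bilinear term, and in high dimension it occurs with short steps.

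\begin{theorem}\label{cycle}
Let $\beta\in(0,1)$, $\sigma\in(0,\frac12)$ and $n\beta^2\ge128$. There are a lower triangular $A\in R^{n\times n}$ with unit diagonal, a vector $q$, and a run with increasing admissible parameters such that $f(x^k)\to4$ and $x^k$ has exactly two accumulation points.
\end{theorem}
\begin{proof}
{\it Part 1: the problem.} Let $\eta>0$, to be chosen later. Put $\theta=z_3-1$, $a=z_1-z_3$, $b=z_2+z_3-2$ and
$$\ell_\pm=\frac{2a+b}2\pm\frac{2a+5b}{2\eta}.$$
Define $A$ and $q$ by
$$w_1=z_1,\quad w_2=z_2,\quad w_3=z_3+3z_2-2,\quad w_4=z_4+\ell_+,\quad w_5=z_5+\ell_-,$$
and $w_i=z_i+1$ for $i\ge6$. Then $A$ is lower triangular with unit diagonal. The number $\theta$ and the vector $u=(w_4,z_4,w_5,z_5,z_6,\dots,z_n)\in R^{n-1}$ are affine coordinates, and $a,b$ are linear in $u$. We have
$$z_1=1+\theta+a,\quad z_2=1-\theta+b,\quad z_3=1+\theta,\quad w_3=2-2\theta+3b,$$
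and so
$$\sum_{i\le3}z_iw_i=4+(\theta+\eta)\ell_++(\theta-\eta)\ell_-+a^2+b^2.$$
Hence $f=4+\lambda(\theta)^Tu+Q(u)$, where $Q$ is a quadratic form and
$$\lambda(\theta)=(\theta+\eta,\,-\theta-\eta,\,\theta-\eta,\,-\theta+\eta,\,1,\dots,1).$$

\noindent{\it Part 2: a limiting map.} Put $u=\ep\omega$ and $\kappa=\ep^{-3}$, where $|\theta|<1$ and $\omega>0$. After we subtract a term depending only on $\ep$, the function $4\ep^2\psi_\kappa$ extends smoothly to $\ep=0$ with value
$$\phi(\theta,\omega)=\lambda(\theta)^T\omega.$$
The form $\|X^{-1}d\|^2$ also extends smoothly, with value
$$H(\theta)\,d\theta^2+\sum_j\frac{d\omega_j^2}{\omega_j^2},\qquad H(\theta)=\frac3{(1+\theta)^2}+\frac3{(1-\theta)^2}.$$
Since $\nabla\phi\ne0$, the trial step with $\tau=\beta$ is a smooth function of $(\theta,\omega,\ep)$ near $\ep=0$. So is the ratio of the actual decrease of the potential to the decrease predicted by its gradient. Step 3 accepts the trial step if this ratio is at least $\sigma$. At $\ep=0$ the trial step is the positive multiple of length $\beta$ of
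\begin{equation}\label{lim}
d\theta=-\frac{\omega_1-\omega_2+\omega_3-\omega_4}{H(\theta)},\qquad d\omega_j=-\omega_jv_j,\quad\text{where }v_j=\omega_j\lambda_j(\theta).
\end{equation}
Let $\omega'$ be $\omega$ with its first four entries in reverse order. Both $\phi$ and the limiting form are invariant under $(\theta,\omega)\mapsto(-\theta,\omega')$.

\medskip
\noindent{\it Part 3: a cycle at $\ep=0$.} We look for $r=1-\delta\in(0,1)$ and a point $(\theta_0,\omega)$ at which (\ref{lim}) has length $\beta$ and leads to $(-\theta_0,r\omega')$. Put $\omega_j=\delta$ for $j\ge5$. Write $\eta=\nu\theta_0$ and $p_j=\theta_0\omega_j$ for $j\le4$. The conditions on $p_1,p_4$ are
\begin{equation}\label{pp}
p_1\big(1-(1+\nu)p_1\big)=rp_4,\qquad p_4\big(1+(1-\nu)p_4\big)=rp_1.
\end{equation}
Those on $p_3,p_2$ are the same with $-\nu$ in place of $\nu$. With $\gamma=p_1/p_4$, (\ref{pp}) becomes
$$p_1=\frac{1-r/\gamma}{1+\nu},\qquad p_4=\frac{r\gamma-1}{1-\nu},\qquad\gamma^2\,\frac{r\gamma-1}{\gamma-r}=\frac{1-\nu}{1+\nu}.$$
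The left side of the last equation increases strictly from $0$ to $\infty$ on $\gamma>1/r$. So there are unique positive solutions $p_1,\dots,p_4$, continuous in $(\delta,\nu)\in(0,1)\times(-1,1)$.

Put $D=p_1-p_2+p_3-p_4$. The condition $d\theta=-2\theta_0$ reads $2\theta_0^2H(\theta_0)=D$, which has a solution $\theta_0\in(0,1)$ whenever $D>0$. The squared length of (\ref{lim}) is then
$$B=2D+\sum_jv_j^2,$$
and $B$ is also the predicted decrease of $\phi$. The actual decrease is $\delta\phi=\delta\sum_jv_j$. Both are continuous functions of $(\delta,\nu)$ alone.

Let $\nu=0$. Then $p_3=p_1$ and $p_2=p_4$. Adding and subtracting the equations (\ref{pp}) gives $p_1-p_4=\delta$ and $p_1^2+p_4^2=\delta(2-\delta)$. Therefore
$$D=2\delta,\qquad B=8\delta+(n-7)\delta^2,\qquad\delta\phi=(n-3)\delta^2.$$
The ratio $\delta\phi/B$ exceeds $\frac12$ exactly when $\delta>8/(n+1)$. Since $n>128$, $B$ increases strictly with $\delta$. It is less than $128/n\le\beta^2$ at $\delta=8/(n+1)$, and it exceeds $1$ at $\delta=\frac18$. So $B=\beta^2$ at some $\delta$ for which $D>0$ and the ratio exceeds $\frac12$. By continuity and the intermediate value theorem, the same is true for a small $\nu>0$. We fix such $\nu$ and $\delta$. They determine $\theta_0$, $\omega$ and $\eta>0$.

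\medskip
\noindent{\it Part 4: an actual run.} Let $T_\ep$ be the trial step followed by division of $\omega$ by $r$. By Part 3 and the symmetry, $T_0$ exchanges $\zeta^*=(\theta_0,\omega)$ and $(-\theta_0,\omega')$. Write
$$T_{r\ep}T_\ep(\zeta^*+\zeta)=\zeta^*+J\zeta+\mathcal R(\zeta,\ep),$$
where $J$ is the derivative of $T_0T_0$ at $\zeta^*$. Then $\mathcal R(0,\ep)=O(\ep)$, and the Lipschitz constant of $\mathcal R$ in $\zeta$ tends to zero as $(\zeta,\ep)\to0$.

We use the Lyapunov--Perron method. Choose $\rho\in(r^2,1)$ different from the moduli of the eigenvalues of $J$, and consider the sequences with finite norm $\sup_{i\ge0}\rho^{-i}\|\zeta_i\|$. On this space the map $(\zeta_i)\mapsto(\zeta_{i+1}-J\zeta_i)$ has a bounded right inverse. It is obtained by summing forward from $i=0$ on the spectral subspace of $J$ inside the circle of radius $\rho$, and backward from infinity on the one outside. For small $\ep_0>0$ the contraction principle therefore gives a solution of
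$$\zeta_{i+1}=J\zeta_i+\mathcal R(\zeta_i,r^{2i}\ep_0),\qquad\|\zeta_i\|\le C\ep_0\rho^i.$$

Put $\ep_k=r^k\ep_0$ and $\kappa_k=\ep_k^{-3}$. Start at the point with scaled coordinates $\zeta^*+\zeta_0$ and take the trial step each time. The points $(\theta^k,u^k/\ep_k)$ stay within $O(\ep_0)$ of the cycle and converge to it. If $\ep_0$ is small, all the $x^k$ are positive and Step 3 accepts every trial step. Also $\min_iz^k_iw^k_i\ge c\ep_k^2$ and $f_k=4+O(\ep_k)$, so the parameters are admissible. The accumulation points are given by $\theta=\pm\theta_0$ and $u=0$.
\end{proof}

\begin{remk}
The proof applies to the first-order affine scaling method if $4\ep^2\psi_\kappa$ is replaced by $(f-4)/\ep$. By Theorem \ref{cpv}, no KKT point has value $4$. So the order $m^{-1/2}$ in Corollary \ref{as} is sharp as well.
\end{remk}

\section{Numerical illustration}
We illustrate both sides of Corollary \ref{main} with matrices that appear in \cite{jds}.

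\begin{examp}
Let $A=\left[\begin{array}{rr}0&3\\-1&0\end{array}\right]$. The solutions of LCP$(0,A)$ are the nonnegative multiples of $e_2$, and $A\in\Es$. The products $\pi_i(A^T\pi)_i$ are $-\pi_1\pi_2$ and $3\pi_1\pi_2$, so $A$ is row sufficient but not positive semidefinite. For $\sigma=0.2$ the algorithm is reliable whenever $\beta<1/11$.
\end{examp}

In the next example the failure occurs for an open set of starting points and for every choice of the parameters.

\begin{examp}\label{ex}
Let
$$A=\left[\begin{array}{rrr}0&1&1\\2&0&2\\-2&-5&0\end{array}\right],\qquad q=\left[\begin{array}{r}-1\\1\\6\end{array}\right].$$
This is the $\Es$-matrix of the numerical experiment in \cite{jds}, with a different $q$. The problem has the solution $z=(3,0,1)$, $w=(0,9,0)$. In the coordinates $u=(z_1,w_1,z_3)$,
$$z_2=1+u_2-u_3,\quad w_2=1+2u_1+2u_3,\quad w_3=1-2u_1-5u_2+5u_3.$$
So every small $u>0$ is strictly feasible, and
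$$f=1+2u_1+u_2+2u_3+O(\|u\|^2).$$
At such a point Step 1 forces $\mu_k<u_1u_2$. The direction $d\in V$ with coordinates $u$ has $\|X^{-1}d\|\le2$ and $d^Tb^k\ge c\|u\|$, so $\|g^k\|\ge c\|u\|/2$. By (\ref{arm}) there is $\delta>0$ such that every step from a point with $\|u\|\le\delta$ decreases $f$. We may also assume $f\ge1+\|u\|/2$ for $u\ge0$ with $\|u\|\le2\delta$. A step at most doubles $\|u\|$, so the set
$$\{u>0:\|u\|<\delta,\ f<1+\delta/2\}$$
is invariant. Every run that starts in it has $z^Tw>1$ at all iterations.
\end{examp}

\section{Concluding remark}
In this article, we determined the $L$-matrices, and in particular the $\Es$-matrices, for which potential reduction with the dynamic parameter and short steps is reliable: they are the row sufficient ones. Within $L$ the dynamic rule therefore gains no matrices over a constant parameter. It also restricts the radius that works for all row sufficient matrices to the order $n^{-1/2}$, although a constant radius suffices in the positive semidefinite case. Two questions remain open. For semimonotone matrices outside $L$ we have shown only that $P_0$ is necessary and that row sufficiency suffices. Also, the run in Theorem \ref{cycle} has a specially chosen starting point, and we do not know whether long steps can fail for a $P$-matrix on an open set of starting points.

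\end{document}
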